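# Compressive classification and the eclipse avoidance problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors and outside one narrow range of parameters, how many designed linear measurements are needed to keep $K$ well-separated classes disjoint. The classes lie in unit balls of an arbitrary norm, and these balls stay disjoint when enlarged by a factor $D$. For the Euclidean norm, $K-1$ measurements always suffice. We prove that for general norms the worst-case number has order exactly $K^{1+1/\lfloor D\rfloor}$ for every fixed $D\ge1$, and order exactly $K/D$ over a wide range of large $D$. When there are many classes in $\mathbb R^N$, classification can need as many measurements as reconstruction, up to a constant, until $D$ is about $\sqrt N$. At that point about $\sqrt N$ measurements suffice. For a prescribed norm, the benefit of large separation is governed by its cotype.

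## 1. Introduction

Bandeira, Mixon and Recht [5] asked whether classification takes fewer linear measurements than reconstruction. They modeled classes as convex sets and called a projection successful if it keeps them disjoint. For $K$ sufficiently separated ellipsoids, they showed that $O(\log K)$ Gaussian measurements succeed. The separation they need can grow with the ambient dimension, even for balls. For closer classes, they expected that fewer than $K^2$ measurements should still suffice in reasonable cases. This suggests a question about all projections, random or not:

> How many linear measurements does it take to keep $K$ classes apart, given only how well they are separated?

Let $D$ be the ratio of the distance between class centers to the sum of the class radii, measured in any norm. We show that the answer for integers $1\le D\le K$ is
$$K^{1+1/D}/D,$$
up to logarithmic factors, provided the ambient dimension is large. The logarithms disappear when $D$ is fixed. Order $K^2$ measurements are necessary for $1\le D<2$, order $K^{3/2}$ for $2\le D<3$, order $K^{4/3}$ for $3\le D<4$, and so on, and a greedy algorithm attains each bound. In this model, then, the expectation of [5] holds precisely when $D\ge2$. However, no fixed separation restores the count $K-1$ familiar from linear discriminant analysis.

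Section 2 describes the model. Section 3 states the results, including the dependence on the ambient dimension and on the norm. Section 4 compares them with other ways to measure, and Section 5 lists what remains open. The proofs are in the appendix.

## 2. Our Model and Related Work

Let $D\ge1$ and $K\geq 2$. Call classes $S_1,\dots,S_K\subseteq\mathbb R^N$ **$D$-separated** if there are a norm with closed unit ball $B$ and centers $z_1,\dots,z_K$ such that
$$S_i\subseteq z_i+B,\qquad \|z_i-z_j\|>2D\quad(i\ne j).$$
The norm is arbitrary, so this notion is affine invariant. The body $B$ describes variation within classes, much as the pooled covariance does in discriminant analysis. A linear map $P$ **separates** the classes if the sets $PS_i$ are pairwise disjoint.

**Eclipse Avoidance Problem.** *Find the smallest number $M(K,D,N)$ such that every $D$-separated family of $K$ classes in $\mathbb R^N$ is separated by a linear map of at most this rank.*

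Write $M(K,D)=\sup_N M(K,D,N)$. The worst case is $S_i=z_i+B$, which we assume from now on. The projected classes are then pairwise linearly separable. Note that $M(K,D,N)$ is nondecreasing in $K$ and $N$, and nonincreasing in $D$.

For Gaussian projections of two convex sets, the number of measurements is governed by Gaussian width [3, 5, 13], and a quantized version appears in [8]. Designed measurements have been studied for Gaussian classes supported on subspaces [24], and through semidefinite programming for Euclidean data [20]. The count $K-1$ for a common covariance is classical [23].

There is also a large literature on dimension reduction beyond the Euclidean lemma of Johnson and Lindenstrauss [15]. Matoušek [18] showed that *nonlinear* embeddings of $K$-point metrics with fixed distortion $D$ need dimension $K^{\Theta(1/D)}$. Johnson and Naor [16] studied linear maps that preserve a finite set, and [4] characterizes the norms with short randomized sketches. Our map must be linear and must control entire balls at once. We know of no earlier determination of $M(K,D)$.

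Several of our tools have earlier sources. Graphs with few short paths play a role here like that of high-girth graphs in the theory of spanners [2] and in [18]. Our sharp lower bound uses a construction of Conlon [10], and Lemma 3.5 is an edge-cut version of the theta-graph bounds in [7, 11]. We also use overlapping splits as in Indyk's nearest-neighbor trees [14], hashing as in [9], random norms as in Gluskin [12], and the fact that nearly diagonal matrices have large rank [1].

## 3. Theoretical Results

Throughout, $c$ and $C$ denote positive absolute constants, $\|\cdot\|_*$ is the dual norm, $|\cdot|$ is the Euclidean norm, and $q'$ is the exponent conjugate to $q$.

Say that a linear functional $f$ **splits** the pair $ij$ if
$$\|f\|_*\le1\qquad\text{and}\qquad |f(z_i-z_j)|>2.$$
Disjoint compact convex sets are strictly separated by a hyperplane. Hence
$$P\text{ separates the classes}\iff\text{every pair is split by a member of the row space of }P.\tag{1}$$
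By Hahn–Banach, each pair has a functional $f_{ij}$ of norm one with $f_{ij}(z_i-z_j)>2D$. Therefore $M(K,D)\le\binom K2$.

The following theorem gives the overall picture.

**Theorem 3.1.** *Let $1\le D\le K$ be an integer. Up to a factor $C\log^C(2K)$ in either direction,*
$$M(K,D,N)\approx\begin{cases}\min\{N,\ K^{1+1/D}/D\}&\text{if }D\le c\sqrt{N/\log K},\\[2pt] 1+\min\{K,N\}/D&\text{if }D\ge3\sqrt N.\end{cases}$$

The subsections below give sharper statements. Most of our lower bounds come from one observation. The differences $z_i-z_j$ span fewer than $K$ dimensions, but a separating map must also detect perturbations of them, and these can span many more.

**Lemma 3.2.** *Let $v_1,\dots,v_n$ be differences of distinct centers, and let $2\le q\le\infty$ and $\beta>0$. Suppose vectors $u_1,\dots,u_n$ satisfy*
$$\|v_e-u_e\|\le2-\beta\quad\text{for all }e,\qquad \Big\|\sum_e a_eu_e\Big\|\le L\|a\|_q\quad\text{for all }a\in\mathbb R^n.$$
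*Then every separating map has rank at least $\frac n{32}(\beta/L)^{q'}$.*

For example, take the centers $3De_i$ in $\ell_\infty^{\nu}$, where $\nu=\min\{K,N\}$. Use disjoint pairs of centers, with $u_e=v_e$, $\beta=2$, $L=3D$ and $q=\infty$. This gives
$$M(K,D,N)\ge c\big(1+\min\{K,N\}/D\big).\tag{2}$$

### 3.1. The case of fixed separation

**Theorem 3.3.** *For every fixed real $D\ge1$,*
$$M(K,D)=\Theta_D\big(K^{1+1/\lfloor D\rfloor}\big).$$
*Moreover, $M(K,k)\le Ck^4K^{1+1/k}$ for every positive integer $k$.*

The upper bound is attained by repeatedly choosing the $f_{ij}$ that splits the most pairs not yet split. Both bounds reduce to the same graph property. Call a graph **$(k,t)$-fragile** if, for any two distinct vertices, some set of at most $t$ edges meets every path of length at most $k$ between them.

**Proposition 3.4.** *If there is a $(k,t)$-fragile graph with $K$ vertices and $m\geq 1$ edges, then for $1\le D<k+1$,*
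$$M(K,D,K+m)\ge\frac{(k+1-D)\,m}{64(k+1)^2\,t}.$$

**Lemma 3.5.** *For $t\geq1$, a $(k,t)$-fragile graph on $K$ vertices has at most $16k^3\,t^{1-1/k}K^{1+1/k}$ edges.*

Because the exponent of $t$ is less than one, the greedy algorithm loses no logarithm.

### 3.2. The case of large separation

**Theorem 3.6.**

(a) *For every $\varepsilon>0$, we have $M(K,D)=\Theta_\varepsilon(K/D)$ uniformly for $C\log^4(2K)\le D\le K^{1-\varepsilon}$.*

(b) *As $K\to\infty$, we have $M(K,D)=O(\log K)$ if and only if $D=\Omega(K/\sqrt{\log K})$.*

Part (b) identifies the separation at which the logarithmic count of [5] becomes available for every shape in every dimension. Both upper bounds start from the following lemma.

**Lemma 3.7.** *For any $K$ distinct points $z_i$ in a normed space, there are functionals $g_1,\dots,g_n$ with*
$$1\le\|g_r\|_*\le C\log^4K,\qquad \sum_r\|g_r\|_*^2\le CK,$$
*such that $\max_r|g_r(z_i-z_j)|\ge\|z_i-z_j\|$ for all $i,j$. In particular, $n\le CK$.*

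### 3.3. The case of many classes

Reconstructing every point of a full-dimensional class takes $N$ measurements. The next result says when classification is cheaper.

**Theorem 3.8.**

(a) *If $D\le c\sqrt{N/\log K}$, then $M(K,D,N)\ge c\min\{N,K/D\}$.*

(b) *Let $D\ge3\sqrt N$ and $0<\eta<1$. For every norm on $\mathbb R^N$, there is a random map with at most*
$$C(1+N/D)\log(2N)\log(K/\eta)$$
*rows with the following property. For any $K$ centers at mutual distances greater than $2D$, with probability at least $1-\eta$ every pair is split by a row.*

Suppose, for instance, that $K=N^2$. Then $cN$ measurements can be necessary for $D$ as large as $c\sqrt{N/\log N}$, whereas $C\sqrt N\log^2N$ suffice at $D=3\sqrt N$. Like the projections in [5], the map in (b) is drawn without knowledge of the centers.

### 3.4. The case of a prescribed norm

For a Banach space $X$, define $M_X(K,D)$ as before, using unit balls of $X$ and bounded linear maps. Recall that $X$ has *cotype $q$* if $(\sum\|x_i\|^q)^{1/q}\le C_X\,\mathbb E\|\sum\pm x_i\|$ for all finite sequences, where the signs are independent and uniform.

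**Theorem 3.9.**

(a) *Let $X$ be infinite dimensional, and let $q\in[2,\infty]$ be the infimum of its cotypes. For every fixed $\alpha>0$,*
$$M_X(K,K^\alpha)=K^{\max\{1-\alpha q',\,0\}+o(1)}.$$

(b) *For every $p\in[1,\infty)$ other than $2$, there are $D_p>1$ and $c_p>0$ such that $M_{\ell_p}(K,D_p)\ge c_pK^2$.*

Thus large separation reduces the count to about $K/D^2$ for $\ell_1$ and $\ell_2$, but only to about $K/D$ for $\ell_\infty$.

## 4. Designed projection versus other ways to measure

**Gaussian projection.** For two Euclidean balls at separation $D$, a standard Gaussian map needs about $N/D^2$ rows [5]. The bounds in Theorems 3.3 and 3.6 do not depend on $N$.

**Projection onto the centers.** For Euclidean balls, orthogonal projection onto the span of the differences $z_i-z_j$ always succeeds and has rank at most $K-1$. By Theorem 3.9(b), no comparable rule exists in any other $\ell_p$. By Theorem 3.3, none exists for general norms at any fixed separation.

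**Sequential measurement.** Suppose each measurement may depend on earlier outcomes. Measuring $f_{ij}$ rules out class $i$ or class $j$, so $K-1$ measurements suffice. Theorem 3.3 therefore gives a polynomial gap between sequential and simultaneous measurement for every fixed $D$.

**Separation without a common norm.** One might ask only that the classes stay disjoint when each is dilated about its own center. This permits no saving. Index the coordinates of $\mathbb R^{\binom K2}$ by pairs. Let $S_i$ be the box on which $x_{\{i,j\}}=\operatorname{sign}(j-i)$ for all $j\ne i$, with the other coordinates in $[-3,3]$. The affine hulls of these boxes are disjoint, so the boxes stay disjoint under every dilation. However, for $i<j$, the set $S_i-S_j$ contains every $x$ with $x_{\{i,j\}}=\|x\|_\infty=2$. Every nonzero vector has a multiple of this form, so a separating map must be injective.

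## 5. Future work

Theorem 3.1 does not cover separations between $c\sqrt{N/\log K}$ and $3\sqrt N$, where the number of measurements can drop sharply. We have removed its logarithmic factors only in the ranges stated in Theorems 3.3, 3.6 and 3.8(a). For $\ell_p$ with $p\ne2,\infty$, we do not know whether some fixed separation permits $K^{1+o(1)}$ measurements. Finally, our results concern the worst case. It would be useful to approximate the optimal rank for a given family of classes.

## 6. Appendix: Proofs

### 6.1. Proof of Lemma 3.2

We use the following lemma, which is needed again in Section 6.7.

**Lemma 6.1.** *Let $1\le p\le2$. Let $A$ be an $n\times n$ matrix whose columns have $\ell_p$ norm at most $1$ and whose diagonal entries are at least $\delta>0$. Put $r=\lceil n\delta^p/16\rceil$. Then $A$ has an $r\times r$ principal submatrix at Frobenius distance at least $\delta\sqrt r/5$ from all matrices of rank at most $r/2$. In particular, $\operatorname{rank}A\ge n\delta^p/32$.*

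*Proof.* Select each index independently with probability $(\delta/2)^p/2$. Call a selected index $i$ good if $\sum_j|A_{ji}|^p\le(\delta/2)^p$, where $j$ runs over the other selected indices. By Markov's inequality, each index is good with probability at least $(\delta/2)^p/4\ge\delta^p/16$. Hence some outcome has $r$ good indices.

Consider the submatrix on these indices. Since $p\le2$, its off-diagonal part has Frobenius norm at most $\delta\sqrt r/2$. Its diagonal part is at distance at least $\delta\sqrt{r/2}$ from matrices of rank at most $r/2$. Finally, $1/\sqrt2-1/2>1/5$. ∎

To prove Lemma 3.2, let $P$ be separating. By (1), its row space contains functionals $f_e$ with $\|f_e\|_*\le1$ and $f_e(v_e)>2$. The matrix $A_{e'e}=f_e(u_{e'})/L$ has rank at most $\operatorname{rank}P$. Its diagonal entries exceed $\beta/L$, and by duality its columns have $\ell_{q'}$ norm at most $1$. Apply Lemma 6.1. ∎

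### 6.2. Proof of Proposition 3.4

For each pair of vertices $\pi=\{u,v\}$ with $u<v$, let $F_\pi$ be the edge set provided by fragility. Let $h_\pi(x)$ be the distance from $u$ to $x$ after deleting $F_\pi$, truncated at $k+1$. Then $h_\pi(u)=0$ and $h_\pi(v)=k+1$. Also, $h_\pi$ changes by at most $1$ along every edge outside $F_\pi$.

Put $s=1+D/(k+1)<2$, and define centers
$$z_x=s\,(h_\pi(x))_\pi\in\ell_\infty^{\binom K2}.$$
Their mutual distances equal $s(k+1)=k+1+D>2D$.

For an edge $e=xy$, let $v_e=z_x-z_y$. Obtain $u_e$ from $v_e$ by keeping the coordinates $\pi$ with $e\in F_\pi$ and setting the rest to zero. Then $\|v_e-u_e\|_\infty\le s$. In each coordinate at most $t$ of the $u_e$ are nonzero, so
$$\Big\|\sum_e a_eu_e\Big\|_\infty\le2t(k+1)\|a\|_\infty.$$
Restrict the norm to the span of the $z_x$ and $u_e$, which has dimension at most $K+m$. Now apply Lemma 3.2 with $q=\infty$, $L=2t(k+1)$ and $\beta=(k+1-D)/(k+1)$. ∎

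### 6.3. Proof of Lemma 3.5

Let $m$ be the number of edges, and put $d=m/K$ and $\theta=1/(8k^3)$. We may assume $d\ge1/\theta$. Define
$$\rho_0=1,\qquad \rho_j=t(\theta d/t)^j\quad(j\ge1).$$
Since $t\ge1$, we have $\rho_a\rho_b\ge\rho_{a+b}$.

Let $x_0,\dots,x_k$ be a stationary simple random walk, and let $p_j$ denote its $j$-step transition probabilities. A *segment* is a consecutive part of the walk with positive length, read in either direction. There are $k(k+1)$ segments. By reversibility, each segment of length $j$ is distributed as $(x_0,\dots,x_j)$.

Call a segment of length $j$ from $u$ to $v$ *heavy* if $p_j(u,v)>1/\rho_j$. At most $K\rho_j$ ordered pairs $(u,v)$ satisfy this inequality. We bound the probability that $(x_0,\dots,x_j)$ is heavy but contains no shorter heavy segment.

For $j=1$, each directed edge has probability $1/(2m)$, so this probability is at most $K\rho_1/(2m)=\theta/2$.

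Now let $j\ge2$. First,
$$\Pr(x_j=x_0)\le\mathbb E\frac1{\deg x_{j-1}}\le\frac K{2m}\le\frac\theta2.$$
Suppose instead that the endpoints $u,v$ are distinct. The segment then uses an edge $(x_a,x_{a+1})=(y,y')$ from the set provided by fragility for $u,v$. Put $b=j-1-a$. Since no shorter segment is heavy, $p_a(y,u)\le1/\rho_a$ and $p_b(y',v)\le1/\rho_b$. Each admissible choice of $(u,v,a,y,y')$ therefore has probability
$$\frac{p_a(y,u)\,p_b(y',v)}{2m}\le\frac1{2m\rho_{j-1}}.$$
There are at most $K\rho_j\cdot j\cdot2t$ choices, so together they contribute at most $j\theta$.

If any segment is heavy, then a shortest heavy one contains no other. Thus some segment is heavy with probability at most $k(k+1)(k+\frac12)\theta<\frac12$. Consequently,
$$\frac12\le\Pr\big(p_k(x_0,x_k)\le1/\rho_k\big)\le\frac K{\rho_k}.$$
Rearranging $\rho_k\le2K$ gives $d\le16k^3t^{1-1/k}K^{1/k}$. ∎

### 6.4. Proof of Theorem 3.3

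Put $k=\lfloor D\rfloor$. For $k=1$, the upper bound is $\binom K2$. The lower bound follows from Proposition 3.4, because the complete graph is $(1,1)$-fragile. Assume now that $k\ge2$.

*Upper bound.* At any stage of the greedy algorithm, let $H$ be the graph of pairs not yet split. Let $t$ be the largest number of edges of $H$ split by a single $f_{ij}$, where $ij$ ranges over all pairs. Since $f_{ij}(z_i-z_j)>2k$, this functional splits an edge of every path of length at most $k$ from $i$ to $j$. Hence $H$ is $(k,t)$-fragile.

Put $m_0=16k^3K^{1+1/k}$. While $H$ has between $2^am_0$ and $2^{a+1}m_0$ edges, Lemma 3.5 shows that each step removes at least $2^{ak/(k-1)}$ of them. So at most $2m_02^{-a/(k-1)}$ steps begin in this range. Summing over $a\ge0$ gives at most $Ckm_0$ steps. At most $m_0$ further steps remove the remaining edges.

*Lower bound.* Conlon [10] proved that for every $k\ge2$ there is an integer $\ell$ with the following property. For all large $K$, some graph on $K$ vertices has $m=\Omega_k(K^{1+1/k})$ edges and at most $\ell$ paths of length exactly $k$ between any two vertices.

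In this graph, repeatedly isolate any vertex whose degree is positive and less than $m/(2K)$. At least $m/2$ edges remain, and every nonzero degree is at least $m/(2K)$, which tends to infinity.

Suppose $u$ and $v$ are now joined by $\ell+1$ paths of a common length $j<k$. Choose a path of length $k-j$ that starts at $v$ and avoids all their other vertices. Appending it gives $\ell+1$ paths of length $k$ with common endpoints, a contradiction. So the remaining graph is $(k,k\ell)$-fragile, and Proposition 3.4 completes the proof. ∎

### 6.5. Proof of Lemma 3.7

Put $\ell(s)=\log_2(2s)$ and $w(s)=\lfloor s/(4\ell(s)^2)\rfloor$. We split the point set recursively into two parts that may overlap.

Consider a set of $\nu\ge2$ points with diameter $\Delta$. Choose a norm-one functional $f$ whose values $y_1\le\dots\le y_\nu$ on this set satisfy $y_\nu-y_1=\Delta$. Let $s_0=\lfloor\nu/2\rfloor$. Replacing $f$ by $-f$ if necessary, we have $y_{s_0+1}-y_1\ge\Delta/2$.

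Define $s_{a+1}=s_a-w(s_a)-1$ until the sequence reaches zero. Each step from a term in $[2^{i-1},2^i)$ has size at least $2^{i-1}/(4(i+1)^2)$. So this interval contains at most $4(i+1)^2+1$ terms, and
$$\sum_{a:\,s_a\geq1}\ell(s_a)^{-4}\le C_0$$
for an absolute constant $C_0\ge1$. The gaps $y_{s_a+1}-y_{s_{a+1}+1}$ sum to at least $\Delta/2$. Hence some $1\le s\le\nu/2$ satisfies
$$y_{s+1}-y_{s-w(s)}\ge\frac{\Delta}{2C_0\ell(s)^4}.$$

Record the functional $g=2C_0\ell(s)^4f$. Recurse on the first $s$ points and on the last $\nu-s+w(s)$ points. Both sets have fewer than $\nu$ points. If a pair is contained in neither set, its values under $g$ differ by at least $\Delta$. The recorded functionals therefore handle every pair, and they obey the required individual norm bounds.

To bound the sum, put $\phi(\nu)=\nu(1-1/\ell(\nu))$. Since $\nu\ge2s$,
$$\phi(\nu)-\phi(s)-\phi(\nu-s+w(s))\ \ge\ \frac{s}{\ell(s)(\ell(s)+1)}-w(s)\ \ge\ \frac{s}{4\ell(s)^2}\ \ge\ c\|g\|_*^2.$$
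Sum this over the recursion. The left side telescopes to $\phi(K)\le K$, because $\phi(1)=0$. ∎

### 6.6. Proof of Theorem 3.6

The next lemma merges functionals while controlling cancellation.

**Lemma 6.2.** *Let $b,R\ge1$ and $m\ge2$ be integers. Let $g_1,\dots,g_n$ have dual norm at most $a$, where $n\le bm$. Let $V$ be a set of fewer than $m^R$ vectors, each satisfying $\max_r|g_r(v)|\ge\|v\|$. Then there are $2Rm$ functionals of norm at most $ab$ such that every $v\in V$ satisfies $|g(v)|\ge\|v\|/2$ for one of them.*

*Proof.* Add zero functionals so that $n=bm$. Independently draw $R$ uniform partitions of $[n]$ into blocks of size $b$, and $Rm$ uniform subsets of size $b-1$. Use the sums of the $g_r$ over all these blocks and subsets.

Fix $v$ and an index $r$ with $|g_r(v)|\ge\|v\|$. Let $\pi$ be the probability that the sum over a uniform $(b-1)$-subset of $[n]\setminus\{r\}$ has absolute value at least $\|v\|/2$ at $v$. In each partition, the block containing $r$ fails with probability at most $\pi$. Each extra subset avoids $r$ with probability at least $1/2$, so it succeeds with probability at least $\pi/2$. All the sums therefore fail with probability at most
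$$\big(\pi e^{-\pi m/2}\big)^R\le m^{-R}.$$
A union bound over $V$ finishes the proof. ∎

*Part (a).* The lower bound is (2). For the upper bound, suppose $D\ge C\log^4(2K)$. Group the functionals of Lemma 3.7 according to $2^{j-1}\le\|g_r\|_*<2^j$. There are $O(\log K)$ groups, and group $j$ has at most $CK4^{-j}$ members.

Fix an integer $m_*\ge2$. Apply Lemma 6.2 to each group and the differences it handles, with
$$b=\lfloor D/2^{j+1}\rfloor\geq1,\qquad m=m_*+\lceil CK2^{-j}/D\rceil,\qquad R=\lceil2\log K/\log m_*\rceil.$$
The resulting functionals have norm at most $D/2$, and on each difference one of them exceeds $D$ in absolute value. After multiplication by $2/D$, they split every pair. Thus
$$M(K,D)\le C\Big\lceil\frac{\log K}{\log m_*}\Big\rceil\Big(\frac KD+m_*\log K\Big).\tag{3}$$
Taking $m_*=\lceil K^{\varepsilon/2}\rceil$ proves (a).

*Part (b), sufficiency.* With the functionals of Lemma 3.7, put $Tx=(g_r(x))_{r\le n}$. Then $|Tx|\le C\sqrt K\|x\|$ and $|T(z_i-z_j)|>2D$.

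Let $G$ be an $M\times n$ standard Gaussian matrix with $C\log K\le M\le K$. With positive probability, $\|G\|_{\rm op}\le C\sqrt K$ and $|GT(z_i-z_j)|\ge D\sqrt M$ for all pairs. The image of each class under $GT$ then lies within distance $CK$ of the image of its center. So $GT$ separates once $D\sqrt M>2CK$. If $D=\Omega(K/\sqrt{\log K})$, this holds with $M=O(\log K)$.

*Part (b), necessity.* We use Barthe's inequality [6] in the following form. Let unit vectors $u_i$ and weights $w_i>0$ satisfy $\sum w_iu_iu_i^\top=I_M$. If nonnegative integrable functions satisfy $F(\sum w_i\theta_iu_i)\ge\prod f_i(\theta_i)^{w_i}$ for all real $\theta_i$, then $\int F\ge\prod(\int f_i)^{w_i}$.

Let a surjection $P:\mathbb R^K\to\mathbb R^M$ separate the cubes $3De_i+[-1,1]^K$. Write $y_i=Pe_i$ and $Z=P[-1,1]^K$. We may put the columns in Lewis position [17]: minimizing $\sum|Ay_i|$ over $\det A=1$ and then rescaling gives coordinates in which
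$$\sum_{y_i\ne0}\frac{y_iy_i^\top}{|y_i|}=I_M,\qquad\text{and so}\qquad\sum_i|y_i|=M.$$

Take $w_i=|y_i|$ and $u_i=y_i/|y_i|$ for the nonzero columns. Then $|\sum w_i\theta_iu_i|^2\le\sum w_i\theta_i^2$. For $\lambda>0$, apply Barthe's inequality with $f_i(\theta)=e^{-\theta^2/2}1_{|\theta|\le\lambda}$ and $F(x)=e^{-|x|^2/2}1_{x\in\lambda Z}$. Writing $\gamma_M$ for standard Gaussian measure, we get
$$\gamma_M(\lambda Z)\ge\gamma_1([-\lambda,\lambda])^M.$$

For a symmetric set $E$, averaging over $\pm x$ gives $\gamma_M(E+x)\ge e^{-|x|^2/2}\gamma_M(E)$. The sets $\lambda(3Dy_i+Z)$ are disjoint, and at least $K/2$ indices satisfy $|y_i|\le2M/K$. As in the usual proof of the dual Sudakov inequality, summing their measures yields
$$1\ge\frac K2\exp\Big(-\frac{18\lambda^2D^2M^2}{K^2}\Big)\,\gamma_1([-\lambda,\lambda])^M.$$
If $M\le a\log K$, choose $\lambda=\lambda(a)$ so that the last factor is at least $K^{-1/2}$. For large $K$, this forces $D\ge c_aK/\sqrt{\log K}$. ∎

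### 6.7. Proof of Theorem 3.8

*Part (a).* By monotonicity and (2), we may assume $N<K\le ND$. The hypothesis forces $N$ to be large. Let $F$ be an $N\times K$ matrix with independent $\mathcal N(0,1/N)$ entries and columns $\varphi_i$. Since $D^2\log K/N$ is small, with probability at least $3/4$,
$$\tfrac12\le|\varphi_i|^2\le2,\qquad|\langle\varphi_i,\varphi_j\rangle|\le\frac1{10D}\quad(i\ne j).\tag{4}$$

We need one more property of $F$. Set
$$\delta=\frac1{30D},\qquad r=\Big\lceil\frac{(K-1)\delta}{16}\Big\rceil,\qquad h=\lfloor r/2\rfloor+1,\qquad s=\lceil3(54/\delta)^2\rceil.$$
Note that $h\le r\le N/4$. Let $\mathcal A$ be the set of $K\times r$ matrices whose columns are averages of $s$ vectors from $\{0,\pm e_1,\dots,\pm e_K\}$ and whose $h$th singular value is at least $\delta/6$. We claim that, with probability at least $3/4$,
$$\|F\widetilde A-Y\|_F>\delta\sqrt r/54\quad\text{whenever }\widetilde A\in\mathcal A\text{ and }\operatorname{rank}Y\le h/2.\tag{5}$$

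Fix $\widetilde A\in\mathcal A$. Choose an $r\times h$ matrix $W$ with $\|W\|_{\rm op}\le6/\delta$ such that $\widetilde AW$ has orthonormal columns. Then $\Gamma=\sqrt NF\widetilde AW$ is a standard Gaussian matrix. Its Frobenius distance to the matrices of rank at most $h/2$ is a $1$-Lipschitz function, with mean at least
$$\sqrt{h/2}\;\mathbb E\,\sigma_{\min}(\Gamma)\ge\sqrt{h/2}\,(\sqrt N-\sqrt h)\ge\sqrt{Nh}/3.$$
If (5) fails for $\widetilde A$, this distance is at most $\sqrt{Nr}/9\le\sqrt{Nh}/6$. By Gaussian concentration, that has probability at most $e^{-Nh/72}$. Since $|\mathcal A|\le(2K+1)^{sr}\le e^{ChD^2\log K}$, a union bound proves the claim.

Fix $F$ satisfying (4) and (5). Use the norm $\|x\|=\max_i|\langle\varphi_i,x\rangle|$, whose dual ball is $\{Fa:\|a\|_1\le1\}$. By (4), the centers $z_i=6D\varphi_i$ have mutual distances greater than $2D$.

Let $P$ be separating. If $Fa$ splits $ij$ and $\|a\|_1\le1$, then its inner product with $\varphi_i$ or $\varphi_j$ exceeds $1/(6D)$ in absolute value. By (4), it follows that $|a_i|\ge\delta$ or $|a_j|\ge\delta$. So for all but at most one index $i$, there is a vector $a^{(i)}$ with $\|a^{(i)}\|_1\le1$ and $a^{(i)}_i\ge\delta$ such that $Fa^{(i)}$ lies in the row space of $P$. By Lemma 6.1, some $r$ of these vectors form a $K\times r$ matrix $A$ at distance at least $\delta\sqrt r/5$ from the matrices of rank at most $r/2$.

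Now apply Maurey's empirical method. Each column $a$ of $A$ is the mean of a random vector in $\{0,\pm e_i\}$. By (4), the average $\widetilde a$ of $s$ independent copies satisfies
$$\mathbb E\big(|a-\widetilde a|^2+|F(a-\widetilde a)|^2\big)\le3/s.$$
Hence there is a matrix $\widetilde A$ of such averages for which both $\|A-\widetilde A\|_F$ and $\|FA-F\widetilde A\|_F$ are at most $\delta\sqrt r/54$. This matrix is at distance at least $\delta\sqrt r/6$ from the matrices of rank at most $r/2$, so $\widetilde A\in\mathcal A$. By (5),
$$\operatorname{rank}P\ge\operatorname{rank}FA>h/2\ge cK/D.$$

*Part (b).* John's decomposition of the identity gives a probability measure $\mu$ on the dual unit ball such that $\int f(x)^2\,d\mu(f)\ge\|x\|^2/N$ for all $x$. Let $J$ be the least integer with $4^J\ge2N$, so that $2^J\le3\sqrt N\le D$.

For $1\le j\le J$, put $b_j=\lfloor D/2^j\rfloor$. A *row of type $j$* is the average of $b_j$ independent samples from $\mu$, each multiplied by an independent random sign. It has norm at most $1$.

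Fix a unit vector $x$, and put $\pi_j=\mu\{f:|f(x)|\ge2^{-j}\}$. Then
$$\frac1N\le4^{-J}+4\sum_{j=1}^J4^{-j}\pi_j,$$
so $\pi_j\ge2^j/(8N)$ for some $j$. With probability at least $1-e^{-D/(16N)}$, a row of this type contains a sample with $|f(x)|\ge2^{-j}$. At least one of the two signs for that sample gives the row absolute value at least $2^{-j}/b_j\ge1/D$ at $x$.

Apply this to each normalized difference of centers. Taking $C(1+N/D)\log(K/\eta)$ independent rows of each type, a union bound completes the proof. ∎

### 6.8. Proof of Theorem 3.1

Suppose first that $D\ge3\sqrt N$. The lower bound is (2). For the upper bound, apply Theorem 3.8(b) in the span of the centers, which has dimension at most $\min\{K,N\}$, and extend the rows by Hahn–Banach.

Now suppose $D\le c\sqrt{N/\log K}$. We may assume $K$ is large. The bound $M(K,D,N)\le N$ is trivial. The other upper bound follows from Theorem 3.3 when $D\le C\log^4(2K)$, and from (3) with $m_*=2$ otherwise.

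If $D\ge\frac14\log K$ or $N\le2K$, Theorem 3.8(a) gives the lower bound up to a factor $C\log K$. In the remaining case, let $n\le K$ be the largest integer with $2n^{1+1/D}\le N$. Then $n\ge\lfloor\sqrt K\rfloor$, so $D\le\log n$. Also, $n^{1+1/D}\ge c\min\{N,K^{1+1/D}\}$.

Draw a random graph on $n$ vertices with edge probability $n^{1/D-1}$. With high probability, it has between $n^{1+1/D}/4$ and $n^{1+1/D}$ edges. The expected number of paths of length at most $D$ between two fixed vertices is at most $D$. So the probability that $s=\lceil8\log n\rceil$ such paths are pairwise edge-disjoint is at most $D^s/s!\le n^{-8}$.

The edges of a maximal edge-disjoint family of these paths meet every such path. Hence the graph is $(D,Ds)$-fragile with high probability. Proposition 3.4 now gives
$$M(K,D,N)\ge c\,n^{1+1/D}/\log^4K.\qquad∎$$

### 6.9. Proof of Theorem 3.9

*Part (a).* We use two standard results [19, 21].

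- By the Maurey–Pisier theorem, for every $K$ there are $x_1,\dots,x_K\in X$ with $\|a\|_q\le\|\sum a_ix_i\|\le2\|a\|_q$ for all $a$.
- Suppose $X$ has cotype $p'$, and $Y\subset X$ has dimension at most $K$. By type–cotype duality and Pisier's bound on the Rademacher projection, all finite sequences in $Y^*$ satisfy
$$\mathbb E\Big\|\sum\pm g_r\Big\|_*\le C_{X,p}\log K\,\Big(\sum\|g_r\|_*^p\Big)^{1/p}.$$
For $p=1$, this follows from the triangle inequality.

For the lower bound, take $z_i=3Dx_i$ and work in their span. Apply Lemma 3.2 to disjoint pairs, with $u_e=v_e$, $\beta=2$ and $L=12D$. This gives $M_X(K,D)\ge cK/D^{q'}$. We also have $M_X(K,D)\ge1$.

For the upper bound, take $1<p<q'$ if $q<\infty$, and $p=1$ otherwise. Apply Lemma 3.7 in the span $Y$ of the centers. Divide its functionals into blocks of size
$$b=\big\lfloor(c_{X,p}D/\log^5K)^p\big\rfloor,$$
with possibly one smaller block. For $D=K^\alpha$ and large $K$, we have $b\ge1$.

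If $c_{X,p}$ is small enough, a randomly signed sum over a block has norm at most $D$ with probability at least $3/4$. If the block contains a functional handling the pair $ij$, the sum exceeds $2D$ in absolute value at $z_i-z_j$ with probability at least $1/2$. So the sum, divided by $D$, splits that pair with probability at least $1/4$.

Taking $C\log K$ sums per block splits all pairs with positive probability. Extending these functionals by Hahn–Banach gives $M_X(K,D)\le C(1+K/b)\log K$. Letting $p$ approach $q'$ proves (a).

*Part (b).* Let $\xi_1,\dots,\xi_K$ be independent and uniform on $\{-1,0,1\}$. The $L_p$ space of this finite probability space embeds isometrically in $\ell_p$. Define an antisymmetric function $w$ on $\{-1,0,1\}^2$ by
$$w(1,0)=w(0,-1)=w(-1,1)=1.$$
It vanishes on the diagonal, and its row and column sums are zero. Direct calculation gives
$$\frac{d}{d\tau}\Big|_{\tau=0}\mathbb E\,|\xi_1-\xi_2-\tau w(\xi_1,\xi_2)|^p=\frac{2p}9\,(2^{p-1}-2)\ne0.$$
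We can therefore choose $\tau$ and $s>0$, depending only on $p$, such that
$$s\|\xi_1-\xi_2-\tau w(\xi_1,\xi_2)\|_p<2<s\|\xi_1-\xi_2\|_p.$$

The unit balls about $z_i=s\xi_i$ are then $D_p$-separated for some $D_p>1$. For $i<j$, put $u_{ij}=s\tau w(\xi_i,\xi_j)$. These functions are orthogonal in $L_2$, and each depends on only two variables. Hypercontractivity on finite product spaces [22, Chapter 10], or Jensen's inequality when $p\le2$, gives
$$\Big\|\sum_{i<j}a_{ij}u_{ij}\Big\|_p\le C_p\|a\|_2.$$
Apply Lemma 3.2 with $q=2$ and $n=\binom K2$. ∎
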